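\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\px}[1]{\|#1\|_*}

\title{Plug-and-Play Posterior Sampling is Stable Uniformly in the Image Size under Random Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The plug-and-play unadjusted Langevin algorithm (PnP-ULA) replaces the prior score by a learned denoiser. A trained denoiser errs on every pixel, so a useful stability bound must be uniform in the number of pixels. We prove such a bound for random inpainting and for compressed sensing. For every prior on bounded images, every nonexpansive denoiser and every sampling rate in $(0,1)$, the per-pixel Wasserstein distance between the chain and the posterior is bounded by a power of the per-pixel posterior-$L_2$ error, the forward model mismatch and the step size, up to a term that vanishes for large images. This accuracy is reached from any initial image, in a number of steps independent of the image size. We assume no log-concavity, functional inequality, locality or gradient structure. The statement is false for every fixed underdetermined forward model. For those we prove a convolution theorem: the chain outputs a posterior sample plus a nearly independent artifact that the measurements cannot see.
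\end{abstract}

\section{Introduction}

Plug-and-play methods solve imaging inverse problems by combining a measurement model with a denoiser~\cite{venkat}. PnP-ULA~\cite{laumont} uses this idea to sample the posterior distribution, which gives both a reconstruction and its uncertainty. The denoiser and the measurement model are never exact, and one needs to know how much of the posterior survives these errors.

Renaud, Liu, De Bortoli, Almansa and Kamilov~\cite{source} bounded the change in the sampling distribution by the \emph{posterior-$L_2$} distance between two drifts. Their discretization term was removed in~\cite{renaud25}. In both works the constants come from the ergodicity of the chain and depend on the dimension $d$. The squared posterior-$L_2$ error of a trained denoiser is itself proportional to $d$. These bounds therefore do not say whether a small error per pixel in the denoiser leads to a small error per pixel in the samples.

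The answer is yes when the drift is strongly contracting~\cite{dk}, but an underdetermined measurement model provides no contraction on its kernel. For general Lipschitz drifts the answer is no, even for a Gaussian target~\cite{cao}. Other guarantees need a warm start and a stopping time~\cite{llt}, or a log-concave prior and an annealed algorithm~\cite{xgp}, and they require the \emph{total} score error to be small. Under random measurements, \cite{jalal} bounds the reconstruction error of an exact sampler with a mismatched prior, and \cite{fan} describes Langevin dynamics for priors with independent coordinates.

\textbf{Contributions.}
\textbf{(a)} We prove per-pixel Wasserstein stability and convergence of PnP-ULA, with constants independent of $d$, of the prior and of the denoiser, as soon as a positive fraction of the measurements is random (Theorem~\ref{thm:main}).
\textbf{(b)} For an arbitrary forward model, we show that the mismatch acts by adding an almost independent artifact in the kernel of the operator (Theorem~\ref{thm:conv}).
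\textbf{(c)} We show that Theorem~\ref{thm:main} fails without randomness, and fails for any fixed Lipschitz constant above one (Propositions~\ref{prop:fixed} and~\ref{prop:lip}).

\section{Background}

\textbf{Inverse Problem.} Let $p$ be the law of clean images and let $p_\epsilon=p*\mathcal N(0,\epsilon I_d)$. We observe
\[
y=HX+N,\qquad X\sim p_\epsilon,\qquad N\sim\mathcal N(0,\sigma^2I),
\]
where $H$, $X$ and $N$ are independent. The target of PnP-ULA is the posterior $\pi=p_\epsilon(\cdot\,|\,H,y)$. Corollary~\ref{cor:clean} treats measurements of the clean image. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\textbf{Posterior Sampling.} Let $D^\star$ be the minimum mean squared error (MMSE) denoiser at noise variance $\epsilon$. By Tweedie's formula,
\[
b^\star(x):=\nabla\log\pi(x)=\sigma^{-2}H^T(y-Hx)+\epsilon^{-1}(D^\star(x)-x).
\]
The Langevin diffusion $dX_t=b^\star(X_t)\,dt+\sqrt2\,dW_t$ preserves $\pi$.

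\textbf{Mismatched PnP-ULA.} Given a denoiser $D$, an approximate forward model $\tilde H$ and independent standard Gaussian vectors $\xi_k$, the algorithm is
\begin{equation}\label{eq:chain}
x_{k+1}=x_k+\delta\tilde b(x_k)+\sqrt{2\delta}\,\xi_{k+1},\qquad
\tilde b(x)=\sigma^{-2}\tilde H^T(y-\tilde Hx)+\epsilon^{-1}(D(x)-x).
\end{equation}
The initial image $x_0\in[0,1]^d$ is any function of $(H,y)$. We denote by $\nu_k$ the law of $x_k$ given $(H,y)$. Our denoisers are bounded, so the confining projection term of~\cite{laumont,source} is not needed. Under the assumptions below, \eqref{eq:chain} is a strict linear contraction plus a bounded term plus Gaussian noise. Hence $\nu_k$ converges to a unique invariant law $\nu_\infty$.

\section{PnP-ULA sensitivity analysis per pixel}

We study the mean squared Wasserstein error per pixel,
\[
\Err_k=\frac1d\,\E\,\W_2^2(\nu_k,\pi),
\]
where the expectation is over $(H,y)$.

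\begin{assumption}\label{a1}
The prior $p$ is supported on $[0,1]^d$.
\end{assumption}
Nothing else is required of the prior. In particular, it may be multimodal.

\begin{assumption}\label{a2}
The denoiser $D:\R^d\to[0,1]^d$ is deterministic and $(1+e_L)$-Lipschitz, with $e_L\ge0$.
\end{assumption}
Clipping the output to $[0,1]^d$ increases neither the error nor the Lipschitz constant. The Jacobian of $D$ need not be symmetric. Our bounds are informative when $e_L$ is small, which can be enforced in training~\cite{pesquet}. This is more restrictive than the Lipschitz assumption of~\cite{source}.

\begin{assumption}\label{a3}
The matrix $H$ has at most $2d$ rows and $\|H\|^2\le2$. The matrix $\tilde H$ is a function of $(H,y)$ with $\|\tilde H\|\le2$ and $\|\tilde H-H\|\le e_H$. The step size satisfies $0<\delta\le\min(\epsilon,\sigma^2)/4$.
\end{assumption}

\begin{assumption}\label{a4}
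$H=\binom{A_0}{A}$, where $A_0$ is deterministic, possibly absent, with at most $d$ rows and $\|A_0\|\le1$. The matrix $A$ consists of the first $m$ rows of a random orthogonal matrix with exchangeable rows $q_1,\dots,q_d$. For some $\alpha,K>0$, we have $\alpha d\le m\le(1-\alpha)d$ and, almost surely,
\[
\sup_{z\in[-1,1]^d}\E\big[\langle q_{m+1},z\rangle^4\,\big|\,A\big]\le K.
\]
\end{assumption}
There are two main examples. In \emph{random inpainting}, $A$ selects $m$ uniformly random pixels, and $K=1$. In \emph{compressed sensing}, the orthogonal matrix is Haar distributed, and $K=3/\alpha^2$. The block $A_0$ may be any additional operator, such as a blur.

\section{Main Result}

\begin{definition}[Per-pixel mismatch]
Let $e_D^2=\frac1d\E|D(X)-D^\star(X)|^2$ and $\eta=e_D+e_H+e_L+\sqrt\delta$.
\end{definition}
Since $e_D^2=\frac1d\E\int|D-D^\star|^2d\pi$, this is the squared posterior-$L_2$ pseudometric of~\cite{source}, taken under the exact posterior, averaged over the data and divided by $d$. It also equals the excess mean squared denoising error of $D$ per pixel.

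\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold. There are a universal exponent $\theta>0$ and a constant $C$ depending only on $(\epsilon,\sigma,\alpha,K)$ such that, for all $1\le k\le\infty$,
\[
\frac1d\,\E\,\W_2^2(\nu_k,\pi)\le C\Big(\eta^{1/4}+(k\delta)^{-1/4}+\frac1d\Big)^{\theta}.
\]
For compressed sensing one can take $\theta=1$.
\end{theorem}

The proof is in Supplement~\ref{sec:proof}. In general it gives $\theta=1/288$, and we do not claim that any exponent is sharp. There is no threshold on the sampling rate. The measurements may be far too few to recover the image, in which case the posterior is wide and the theorem says that the chain reproduces it.

The proof does not establish a spectral gap. If the error decays slowly, we show that the chain and the posterior differ by a \emph{rigid shift} $z$, along which the drift is almost constant. This shift depends on $A$ in an uncontrolled way, so restricted isometry arguments do not apply to it. Instead we draw a few extra measurements, which exist only in the proof. By Bayes' rule, the denoiser is still flat along $z$ under the new posterior. The enlarged data can then be moved inside a random small subspace without changing the residual of the sampler. But this residual is approximately the score of the data, and by Stein's identity a score responds to such perturbations. Hence $z$ is small.

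\subsection{Implications and Consequences}
The results of this section are proved in Supplement~\ref{sec:others}.

\subsubsection{MMSE estimator and uncertainty map}
\begin{corollary}\label{cor:maps}
Let $\mathrm{m}(\cdot)$ and $\mathrm{sd}(\cdot)$ denote the images of pixelwise means and standard deviations. The bound of Theorem~\ref{thm:main} also holds for
$\frac1d\E\big[|\mathrm m(\nu_k)-\mathrm m(\pi)|^2+|\mathrm{sd}(\nu_k)-\mathrm{sd}(\pi)|^2\big]$.
\end{corollary}

\subsubsection{Convergence to the posterior of the clean image}
\begin{corollary}\label{cor:clean}
Suppose that $A_0$ is absent and that $y$ is $Ax$, with $x\sim p$, plus Gaussian noise of variance $\sigma^2+\epsilon$. Then $\frac1d\E\,\W_2^2(\nu_k,p(\cdot|A,y))$ is at most $2\epsilon$ plus twice the bound of Theorem~\ref{thm:main}.
\end{corollary}
If $p$ is log-concave, then $D^\star$ is nonexpansive by the Brascamp--Lieb inequality, and $D=D^\star$ gives $e_D=e_L=0$. Thus, on large images, a given per-pixel accuracy in Theorem~\ref{thm:main} costs a number of denoiser calls that is independent of $d$ and of the log-concave prior.

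\subsubsection{Arbitrary forward models}
\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{a1}--\ref{a3} hold. There are random vectors $X,X',Z$, with $X\sim\pi$ and $X'\sim\nu_\infty$ given $(H,y)$, such that
\[
\E|X'-X-Z|^2+\E|HZ|^2+I(X;Z\,|\,H,y)\le C\eta^{1/3}d.
\]
Here $I$ is mutual information and $C$ depends only on $(\epsilon,\sigma)$. Suppose moreover that $\W_2^2(\cdot,\pi)\le2\varsigma\,\KL(\cdot\|\pi)$ almost surely. Then the law $\mu$ of $Z$ given $(H,y)$ satisfies
$\frac1d\E\,\W_2^2(\nu_\infty,\pi*\mu)\le C(1+\varsigma)\eta^{1/3}$.
\end{theorem}
In the latter case the mismatch can displace the mean, but up to this error it cannot reduce the pixelwise uncertainty. The theorem is consistent with the artifacts reported in~\cite{source}, which its authors attribute to frequencies where the blur kernel vanishes.

\section{Counterexamples}

\begin{proposition}[Randomness is needed]\label{prop:fixed}
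For every deterministic $H$ there are two priors on $[0,1]^d$ and one nonexpansive denoiser $D$, with $e_D^2\le\epsilon/d$ for both priors, such that every algorithm using only $(H,y,D)$ has mean squared Wasserstein error per pixel at least $\dim(\ker H)/(4d)$ for one of them.
\end{proposition}

\begin{proposition}[The term $e_L$ is needed]\label{prop:lip}
Let $\Lambda>1$ and $0<\alpha<\min(1/2,1-1/\Lambda)$. Consider random inpainting with $m=\lceil\alpha d\rceil$ and $\tilde H=H$. There are priors, initial images and $\Lambda$-Lipschitz denoisers with $e_D^2\le\Lambda^2\epsilon/d$ such that $\liminf_{d\to\infty}\Err_k\ge\Lambda^{-2}$ for every finite $k$ and every admissible $\delta$.
\end{proposition}

\section{Conclusion}
With random measurements and a nonexpansive denoiser, the denoising loss per pixel controls the sampling error per pixel, whatever the prior and the image size. Without randomness, the error is an additive artifact that no algorithm can remove in general. It remains open whether the Wasserstein distance is linear in the posterior-$L_2$ error uniformly in $d$, as the experiments of~\cite{source} might suggest.

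\appendix
\section*{Supplementary Material}

Supplement~\ref{sec:prelim} collects basic estimates, Supplement~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Supplement~\ref{sec:others} proves the other results. Constants $c,C>0$ depend only on $(\epsilon,\sigma,\alpha,K)$. For a random vector $V$ of any dimension we write
\[
\px V=\big(\E|V|^2/d\big)^{1/2}.
\]

\section{Preliminary estimates}\label{sec:prelim}

The linear part of \eqref{eq:chain} has norm at most $1-\delta/\epsilon$. Unrolling the recursion gives $|x_k|\le\sqrt d+2\epsilon|y|/\sigma^2+|V_k|$, where $V_k$ is, given $(H,y)$, a centered Gaussian vector with covariance at most $2\epsilon I$. Hence $\px{x_k}\le C$ and $\Err_k\le C$ for all $k\le\infty$. We may therefore assume $\eta\le1$.

The map $D_0=D/(1+e_L)$ is nonexpansive with values in $[0,1]^d$. Put
\[
r(x)=\frac{x-D_0(x)}\epsilon,\qquad b(x)=-r(x)+\frac{H^T(y-Hx)}{\sigma^2},\qquad F_y(x)=x+\delta b(x).
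\]
The drift $b$ is $C$-Lipschitz, and
\begin{equation}\label{eq:forcing}
\px{(\tilde b-b)(x_k)}+\px{(b^\star-b)(X)}\le C\eta.
\end{equation}
Let $z=x'-x$ and $\Delta r=r(x')-r(x)$. Nonexpansiveness of $D_0$ is equivalent to
\begin{equation}\label{eq:coco}
\langle\Delta r,z\rangle\ge\tfrac\epsilon2|\Delta r|^2 .
\end{equation}
Let $q=Hz-(y'-y)$, so that $F_{y'}(x')-F_y(x)=z-\delta(\Delta r+H^Tq/\sigma^2)$. Expanding the square and using \eqref{eq:coco}, $\|H\|^2\le2$ and the bound on $\delta$, we get
\begin{equation}\label{eq:diss}
|F_{y'}(x')-F_y(x)|^2\le|z|^2-\frac{\delta\epsilon}2|\Delta r|^2-\frac\delta{\sigma^2}\big(|q|^2+2\langle q,y'-y\rangle\big).
\end{equation}
This inequality and the next two lemmas hold for any operator with $\|H\|^2\le2$ and any data.

\begin{lemma}\label{lem:two}
Let $Z_j=u'_j-u_j$ satisfy $Z_{j+1}=F_y(u_j')-F_y(u_j)+\delta f_j$ with $\px{f_j}\le e$. Put $t=n\delta$ and $S_j=\px{r(u_j')-r(u_j)}^2+\px{HZ_j}^2$. Then $\max_{j\le n}\px{Z_j}\le\px{Z_0}+te$, and
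\[
c\,\delta\sum_{j<n}S_j\le\px{Z_0}^2-\px{Z_n}^2+2te\max_{j\le n}\px{Z_j}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:diss}, $F_y$ is nonexpansive, which gives the first claim. For the second, use $|Z_{j+1}|^2\le|Z_{j+1}-\delta f_j|^2+2\delta\langle f_j,Z_{j+1}\rangle$, apply \eqref{eq:diss} and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:score}
Fix $(H,y)$. Let $\lambda$ be a probability density with finite second moment and $e=\|\nabla\log\lambda-b\|_{L^2(\lambda)}<\infty$. There is a weak solution of $dX_t=\nabla\log\lambda(X_t)dt+\sqrt2\,dW_t$ all of whose marginals equal $\lambda$. With $\bar e=e+\sqrt{\delta d}$, any such solution satisfies
\[
\|X_t-X_s\|_{L^2}\le C\bar e\quad(|t-s|\le\delta),\qquad
\|X_{t+\delta}-F_y(X_t)-\sqrt2(W_{t+\delta}-W_t)\|_{L^2}\le C\delta\bar e .
\]
\end{lemma}
\begin{proof}
The superposition principle~\cite{trev} states that a probability solution of a Fokker--Planck equation with integrable coefficients is the family of marginals of a weak solution. Apply it to the constant solution $\lambda$. Integration by parts gives
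\[
\int|\nabla\log\lambda|^2d\lambda\le e^2+2\int\langle\nabla\log\lambda,b\rangle\,d\lambda=e^2-2\int\operatorname{div}b\,d\lambda\le e^2+Cd,
\]
which proves the first bound. The vector in the second bound is
$\int_t^{t+\delta}[(\nabla\log\lambda-b)(X_s)+b(X_s)-b(X_t)]\,ds$, and $b$ is $C$-Lipschitz.
\end{proof}

\section{Demonstration of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{definition}[Rigid shift]
Let $\zeta\ge\sqrt\delta$ and let $(H,y,X)$ follow the model of Section~2. A random vector $z\in[-1,1]^d$ is a \emph{$\zeta$-rigid shift} if $(H,y,z)$ is measurable for a $\sigma$-field $\mathcal O$ such that the law $\lambda_0$ of $X$ given $\mathcal O$ satisfies
\[
\px{(\nabla\log\lambda_0-b)(X)}\le\zeta,\qquad\px{r(X+z)-r(X)}+\px{Hz}\le\zeta .
\]
\end{definition}

\begin{proposition}\label{prop:A}
Let Assumptions~\ref{a1}--\ref{a3} hold, $T=n\delta\ge1$ and $\Delta=(\Err_k-\Err_{k+n})_+/T+\eta$. Then $\Err_{k+n}\le\Err_k+C\eta T$. Moreover, for $\zeta=C(T\sqrt\Delta+1/T)$ there is a $\zeta$-rigid shift $z$ with $\Err_k\le2\px z^2+2\zeta^2$.
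\end{proposition}

\begin{proposition}\label{prop:B}
Under Assumptions~\ref{a1}--\ref{a4}, every $\zeta$-rigid shift satisfies $\px z^2\le C(\zeta+1/d)^\theta$ with $\theta=1/288$. For compressed sensing this holds with $\theta=1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Err_j\le C$, the two propositions give
\begin{equation}\label{eq:window}
\Err_j\le C_1\Big(T\sqrt{(\Err_j-\Err_{j+n})_+/T+\eta}+\frac1T+\frac1d\Big)^\theta\quad\text{for all }j .
\end{equation}
Let $k$ be finite and let $C_2\ge1$ satisfy $C_2^4\ge\sup_j\Err_j$. Put $\gamma=\eta^{1/4}+C_2(k\delta)^{-1/4}+1/d$. We may assume $\gamma\le1/2$. Choose $n$ with $T\in[1/\gamma,2/\gamma]$, so that $T\le k\delta/2$.

If $\Err_j>C_1(8\gamma)^\theta$, the square root in \eqref{eq:window} is at least $3\gamma^2$, and so $\Err_{j+n}\le\Err_j-8\gamma^4T$. Otherwise $\Err_{j+n}\le C_1(8\gamma)^\theta+C\eta T\le C_3\gamma^\theta$. Apply this alternative to the $\lfloor k/n\rfloor$ consecutive windows ending at $k$. It gives
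\[
\Err_k\le\max\big(C_3\gamma^\theta,\;C_2^4-4\gamma^4k\delta\big)=C_3\gamma^\theta .
\]
The case $k=\infty$ follows from lower semicontinuity of $\W_2$ and Fatou's lemma.
\end{proof}

\subsection{Slow decay produces a rigid shift: proof of Proposition~\ref{prop:A}}\label{sec:A}

The use of synchronous coupling to prove uniqueness up to a shift goes back at least to Funaki and Spohn~\cite{fs}.

\paragraph{The difference of the two processes is frozen.}
Given $(H,y)$, couple $X_0\sim\pi$ and $x_k\sim\nu_k$ optimally. Run the exact diffusion $X_t$ and the chain $x_{k+j}$ with the same Brownian motion, independent of this pair. Let $Z_j=x_{k+j}-X_{j\delta}$. Then $\px{Z_j}\le C$, $\px{Z_0}^2=\Err_k$ and $\px{Z_n}^2\ge\Err_{k+n}$. By \eqref{eq:forcing} and Lemma~\ref{lem:score}, Lemma~\ref{lem:two} applies with $e=C\eta$. This gives $\Err_{k+n}\le\Err_k+C\eta T$ and $\frac1n\sum_{j<n}S_j\le C\Delta$. Since $\px{Z_{j+1}-Z_j}\le C\delta(\sqrt{S_j}+\eta)$ and $\eta\le\sqrt\Delta$,
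\begin{equation}\label{eq:frozen}
\max_{j\le n}\px{Z_j-Z_0}\le CT\sqrt\Delta .
\end{equation}
The map $r$ is Lipschitz, and $\px{X_t-X_{j\delta}}\le C\eta$ when $|t-j\delta|\le\delta$. Therefore
\begin{equation}\label{eq:flat}
\frac1T\int_0^T\px{r(X_t+Z_0)-r(X_t)}^2dt+\px{HZ_0}^2\le CT^2\Delta .
\end{equation}

\paragraph{The initial pair says little about $X_t$.}
Let $\mathcal O=\sigma(H,y,X_0,x_k)$, let $\lambda^t$ be the law of $X_t$ given $\mathcal O$, and put $\mathcal I(t)=\E\,\KL(\lambda^t\|\pi)$. We bound $\mathcal I(t)$ by a coupling with change of measure~\cite{atw}. On $[0,t)$, solve
\[
dY_s=(b(Y_s)+f_s)\,ds+\sqrt2\,dW_s,\qquad Y_0=0,\qquad f_s=(b^\star-b)(X_s)+\frac{X_s-Y_s}{t-s}.
\]
As $-b$ is monotone, $|X_s-Y_s|\le|X_0|(t-s)/t$. Hence $Y_t=X_t$ and $\px{f_s}\le C(\eta+1/t)$.

Let $\kappa_t$ be the law at time $t$ of the solution with $f=0$. It depends only on $(H,y)$. Given $(H,y)$, the mean of $\lambda^t$ is $\pi$, so $\mathcal I(t)\le\E\,\KL(\lambda^t\|\kappa_t)$. Girsanov's theorem now gives
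\begin{equation}\label{eq:info}
\mathcal I(t)\le\frac14\,\E\int_0^t|f_s|^2ds\le Cd\,(1/t+t\eta^2).
\end{equation}
The drift $b^\star$ is smooth and Lipschitz because $p$ has compact support. The derivative of the relative entropy along the diffusion is therefore minus the relative Fisher information~\cite{ags}. Thus
\begin{equation}\label{eq:fisher}
\frac2T\int_{T/2}^T\px{(\nabla\log\lambda^t-b^\star)(X_t)}^2dt\le\frac{2\,\mathcal I(T/2)}{Td}\le C(T^{-2}+\eta^2).
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:flat} and \eqref{eq:fisher}, there is a deterministic $t\in[T/2,T]$ at which both integrands are at most $C(T\sqrt\Delta+1/T)^2$. Set $X=X_t$. By stationarity, $(H,y,X)$ follows the model. We have
\[
Z_0-\epsilon\big(r(X+Z_0)-r(X)\big)=D_0(X+Z_0)-D_0(X)\in[-1,1]^d .
\]
So the projection $z$ of $Z_0$ on $[-1,1]^d$, which is $\mathcal O$-measurable, satisfies $\px{z-Z_0}\le C(T\sqrt\Delta+1/T)$. With \eqref{eq:forcing} and the Lipschitz bound on $r$, this shows that $z$ is the required rigid shift. \qed

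\subsection{Extra measurements and the residual map}\label{sec:res}

The rest of Supplement~\ref{sec:proof} proves Proposition~\ref{prop:B}. Fix a $\zeta$-rigid shift. Since $\px z\le1$, we may assume that $\zeta+1/d$ is smaller than any given constant. The construction below is in the spirit of the cavity method and the Nishimori identity~\cite{zk}.

Let $1\le\ell\le d-m$ and $M=m+\ell$. Draw an $\ell\times d$ matrix $B$ from the law of the rows $q_{m+1},\dots,q_M$ given $A$, using fresh randomness. Let $y_B$ be $BX$ plus fresh Gaussian noise of variance $\sigma^2$, and write $y=(y_0,y_A)$. Let $U$ be an independent uniform $M\times M$ permutation matrix. In Section~\ref{sec:haar}, $U$ is instead a Haar orthogonal matrix. Put
\[
G=U\binom AB,\qquad v=U\binom{y_A}{y_B},\qquad\omega=U\binom0{Bz},\qquad\mathcal G=\sigma(\mathcal O,B,y_B,U).
\]
From now on $N=v-GX$ and $\tau=\E[N|\mathcal G]$. We record four facts.

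\begin{itemize}
\item[(F1)] $GG^T=I_M$, and $N\sim\mathcal N(0,\sigma^2I_M)$ is independent of $(G,y_0,X)$.
\item[(F2)] $U$ is independent of $\mathcal D=(G,y_0,v,X)$. Indeed, by exchangeability (or rotation invariance) of the rows, the law of $\mathcal D$ given $U$ does not depend on $U$.
\item[(F3)] Given $(A,z)$, the remaining $d-m$ rows are exchangeable and span $\ker A$. So $\E|\omega|^2=\frac\ell{d-m}\E(|z|^2-|Az|^2)$, and $\px z^2\le\E|\omega|^2/\ell+\zeta^2$.
\item[(F4)] Let $\lambda$ be the law of $X$ given $\mathcal G$, and let $b^+$ be the drift $b$ for the operator $\binom{A_0}G$ and the data $(y_0,v)$. By Bayes' rule, $\nabla\log\lambda-\nabla\log\lambda_0$ and $b^+-b$ both equal $B^T(y_B-Bx)/\sigma^2$. Hence $\px{(\nabla\log\lambda-b^+)(X)}\le\zeta$.
\end{itemize}

Fix $t=n\delta\ge1$. For $x\in\R^d$ and $w\in\R^M$, consider the chain $u_{j+1}=F_{(y_0,w)}(u_j)+\sqrt{2\delta}\,\xi_{j+1}$ with operator $\binom{A_0}G$, started at $u_0=x$. Its \emph{residual map} is
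\[
R(x,w)=\frac1n\sum_{j<n}\E_\xi[\,w-Gu_j\,].
\]
The function $R$ is random only through $(G,y_0)$.

\begin{lemma}\label{lem:res}
\begin{enumerate}
\item[(i)] $R(x,\cdot)$ is monotone and $2$-Lipschitz, and $R(\cdot,w)$ is $\sigma t^{-1/2}$-Lipschitz.
\item[(ii)] $R(x,\cdot)$ is the convolution of a $2$-Lipschitz map with $\mathcal N(0,s_0^2I_M)$, where $s_0=\sigma^2\sqrt{2/t}$.
\item[(iii)] Put $\zeta_0=\zeta_1=\zeta$, and $\zeta_s=\sqrt\zeta$ for $0<s<1$. For $s\in[0,1]$,
\[
\px{R(X,v)-\tau}\le C\big(t^{-1/2}+t^{1/2}\zeta\big),\qquad
\px{R(X,v+s\omega)-R(X,v)}\le C\big(st^{-1/2}+t^{1/2}\zeta_s\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Run the chains for $(x,w)$ and $(x',w')$ with the same fixed noise, and let $\Delta R$ be the difference of their time-averaged residuals. In \eqref{eq:diss}, the $G$-block of $q$ is minus the difference of the residuals. Summing over $j<n$ and using Jensen's inequality gives
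\[
|\Delta R|^2\le2\langle\Delta R,w'-w\rangle+\sigma^2|x'-x|^2/t .
\]
This proves (i) for each value of the noise, and hence after averaging.

(ii) The vector $g=n^{-1/2}\sum_{j\le n}G\xi_j$ is standard Gaussian and independent of the vectors $\xi_j'=\xi_j-n^{-1/2}G^Tg$. Also $\sqrt{2\delta}\,\xi_j=\sqrt{2\delta}\,\xi_j'+\delta G^T(s_0g)/\sigma^2$. So the chain with data $w$ and noise $\xi$ is the chain with data $w+s_0g$ and noise $\xi'$. Their residuals differ by the centered vector $s_0g$. The pathwise bound in (i), applied with the noise $\xi'$, proves the claim.

(iii) Given $\mathcal G$, let $(X_u)_{u\ge0}$ be the process of Lemma~\ref{lem:score} for $\lambda$, with $X_0=X$. By \eqref{eq:coco} and monotonicity of $r$,
\[
|r(x+sz)-r(x)|^2\le\tfrac2\epsilon\langle r(x+z)-r(x),z\rangle .
\]
Since $(X_u,z)$ has the law of $(X,z)$, we get $\px{r(X_u+sz)-r(X_u)}\le C\zeta_s$. Next, $G^T(Gz-\omega)=A^TAz$ gives
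\[
F_{(y_0,v+s\omega)}(x+sz)=F_{(y_0,v)}(x)+sz-\delta\big[r(x+sz)-r(x)+sH^THz/\sigma^2\big].
\]
By (F4) and Lemma~\ref{lem:score}, the sequence $X_{j\delta}+sz$ therefore follows the chain with data $(y_0,v+s\omega)$, up to a forcing term of size $e=C\zeta_s$. Lemma~\ref{lem:two} compares it with the exact chain from the same point, and gives $\frac1n\sum_jS_j\le Ct\zeta_s^2$. As $\px{Gz-\omega}\le\zeta$, we obtain
\[
\px{R(X+sz,v+s\omega)-\bar R}\le Ct^{1/2}\zeta_s,\qquad\bar R=\frac1n\sum_{j<n}\E[v-GX_{j\delta}\,|\,\mathcal G,X].
\]
Use this at $s$ and at $0$, and move the starting point from $X+sz$ to $X$ by (i). This is the second bound. For the first, note that $\E[\bar R|\mathcal G]=\tau$, and that $\px{R(X,v)-\E[R(X,v)|\mathcal G]}\le Ct^{-1/2}$ by (i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:B} in general}

Choose $\ell=\lceil d(\zeta+1/d)^{1/24}\rceil$ and let $a=\ell/d$, so that $a\le2(\zeta+1/d)^{1/24}\le\alpha$. Take
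\[
t\in[a^{-6},2a^{-6}],\qquad\vartheta=t^{-1},\qquad s=t^{-3/4},\qquad L=a^{-1/6}.
\]
Then $\zeta\le16t^{-4}$. Let $f(u)=R(X,v+u)$, a map determined by $\mathcal D$. Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:f}
\px{f(0)-\tau}\le Ct^{-1/2},\qquad\px{f(s\omega)-f(0)}\le Ct^{-5/4}.
\end{equation}
The vector $\omega$ is supported on the set $J$ of positions of the rows of $B$. By (F2), $J$ is a uniform $\ell$-subset of $\{1,\dots,M\}$, independent of $\mathcal D$. Let $\hat\omega$ be $\omega$ with its entries clipped to $[-L,L]$, and let $\bar\omega=\hat\omega/L$. Assumptions~\ref{a1} and~\ref{a4} give
\begin{equation}\label{eq:four}
\E\sum_{i\in J}(\omega_i^4+v_i^4)\le C\ell,\qquad\E|\omega|^2\le C\ell,\qquad\E|\omega-\hat\omega|^2\le C\ell/L^2 .
\end{equation}

\paragraph{Step 1: linearization.}
Let $g\sim\mathcal N(0,I_M)$ be independent of everything else. Put
\[
\bar f=\E_gf(\vartheta g),\qquad\Gamma=\E_g\nabla f(\vartheta g),\qquad\Psi(g)=f(\vartheta g)-f(0)-\vartheta\Gamma g .
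\]
Then $\|\Gamma\|\le2$ and $\Psi$ is $4\vartheta$-Lipschitz. By Lemma~\ref{lem:res}(ii), $f(u)=\E_gf_0(u+s_0g)$ with $f_0$ $2$-Lipschitz. So $\partial_k\partial_jf(u)=\E_g[g_k\,\partial_jf_0(u+s_0g)]/s_0$, and Bessel's inequality bounds the squared Hilbert--Schmidt norm of $\nabla^2f$ by $4M/s_0^2$.

Since $\E_g\nabla\Psi=0$, two applications of the Gaussian Poincar\'e inequality give $\E_g|\Psi-\E_g\Psi|^2\le4\vartheta^4M/s_0^2$. Also $|\E_g\Psi|\le2(\sqrt{s_0^2+\vartheta^2}-s_0)\sqrt M\le\vartheta^2\sqrt M/s_0$. Thus $\px{\Psi(g)}\le C\vartheta t^{-1/2}$.

\paragraph{Step 2: a sparse shift hides in Gaussian noise.}
Condition on $\mathcal D$, and let $(J',\bar\omega')$ be an independent copy of $(J,\bar\omega)$. The $\chi^2$ divergence of the law of $g+\bar\omega$ from that of $g$ satisfies
\[
1+\chi^2=\E\,e^{\langle\bar\omega,\bar\omega'\rangle}\le\E\,e^{|J\cap J'|}\le\big(1+(e-1)\ell/M\big)^\ell\le e^{2\ell^2/M}.
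\]
This is the usual computation of sparse signal detection, with Hoeffding's comparison of sampling with and without replacement. Talagrand's inequality $\W_2^2\le2\KL$ for the standard Gaussian~\cite{tal} shows that the two laws are within $2\ell/\sqrt M$ in $\W_2$. Since $\Psi$ is determined by $\mathcal D$,
\begin{equation}\label{eq:rem}
\px{\Psi(g+\bar\omega)}\le C\vartheta(t^{-1/2}+a)\le C\vartheta a .
\end{equation}

\paragraph{Step 3: monotonicity.}
Let $u=\vartheta(g+\bar\omega)$. From $\langle f(u)-f(s\omega),u-s\omega\rangle\ge0$ we get
\[
s\langle f(u)-f(0),\omega\rangle\le2|u|^2+|f(s\omega)-f(0)|\,(|u|+s|\omega|).
\]
By \eqref{eq:f}, $\E\langle f(u)-f(0),\omega\rangle\le Cdt^{-5/4}$. Now $f(u)-f(0)=\vartheta\Gamma g+\vartheta\Gamma\bar\omega+\Psi(g+\bar\omega)$, and $\E\langle\Gamma g,\omega\rangle=0$. Dividing by $\vartheta$ and using \eqref{eq:four} and \eqref{eq:rem},
\[
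\E\langle\Gamma\bar\omega,\omega\rangle\le Cd\,(t^{-1/4}+a^{3/2})\le C\ell\sqrt a .
\]
By \eqref{eq:four} again, $\E\langle\Gamma\hat\omega,\hat\omega\rangle\le C\ell(L\sqrt a+1/L)$.

\paragraph{Step 4: only the diagonal of $\Gamma$ matters.}
We use the following result of Rudelson and Vershynin~\cite[Theorem 1.5]{rv}, stated there for the equivalent cut norm. Let $\Gamma'$ be an $M\times M$ matrix with zero diagonal, and let $Q$ contain each index independently with probability $\beta$. Then
\[
\E\|\Gamma'_{Q\times Q}\|_{\infty\to1}\le C\big(\beta^2\|\Gamma'\|_{\infty\to1}+\beta^{3/2}\Sigma(\Gamma')\big),
\]
where $\Sigma(\Gamma')$ is the sum of the Euclidean norms of all rows and columns.

Apply this, given $\mathcal D$, to the off-diagonal part of $\Gamma$, with $\beta=\ell/M$. Both $\|\Gamma'\|_{\infty\to1}$ and $\Sigma(\Gamma')$ are at most $4M$. The norm on the left increases with $Q$, and $\Pb(|Q|\ge\ell)\ge1/2$, so the bound holds for $J$ at the cost of a factor $2$. Hence $\E\|\Gamma'_{J\times J}\|_{\infty\to1}\le C\ell\sqrt a$. Together with Step~3,
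\begin{equation}\label{eq:diag}
\E\sum_i\Gamma_{ii}\,\hat\omega_i^2\le C\ell\,(L^2\sqrt a+1/L)\le C\ell a^{1/6}.
\end{equation}

\paragraph{Step 5: Stein's identity.}
The shift $z$ was fixed before $y_B$ was drawn. So the noise variables $(N_i)_{i\in J}$ remain independent $\mathcal N(0,\sigma^2)$ variables given $(\mathcal O,X,B,U)$, and this conditioning determines $\hat\omega$. Since $\partial\bar f_i/\partial N_i=\Gamma_{ii}$, Gaussian integration by parts gives
\[
\E\sum_i\hat\omega_i^2N_i\bar f_i=\sigma^2\,\E\sum_i\hat\omega_i^2\,\Gamma_{ii},\qquad
\E\sum_i\hat\omega_i^2N_iv_i=\sigma^2\,\E|\hat\omega|^2 .
\]
By \eqref{eq:f}, $\px{\bar f-\tau}\le Ct^{-1/2}$. Replacing $\bar f$ by $\tau$ in the first identity therefore costs at most $CL^2dt^{-1/2}\le C\ell a^{1/6}$. As $\hat\omega$, $\tau$ and $v$ are $\mathcal G$-measurable, we may then replace $N$ by $\tau$ in both identities. With \eqref{eq:diag}, the first one gives $\E\sum_i\hat\omega_i^2\tau_i^2\le C\ell a^{1/6}$. The second one, with \eqref{eq:four}, gives
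\[
\sigma^2\,\E|\hat\omega|^2\le\Big(\E\sum_i\hat\omega_i^2\tau_i^2\Big)^{1/2}\Big(\E\sum_i\hat\omega_i^2v_i^2\Big)^{1/2}\le C\ell a^{1/12}.
\]
By \eqref{eq:four} and (F3), $\px z^2\le Ca^{1/12}\le C(\zeta+1/d)^{1/288}$. \qed

\subsection{Proof of Proposition~\ref{prop:B} for compressed sensing}\label{sec:haar}

Take $\ell=\lfloor ad\rfloor\ge ad/2$, where $a\le\alpha$ is a constant chosen below, and take $t\in[1/\zeta,2/\zeta]$. Let $\rho=R(0,\cdot)$, which depends only on $(G,y_0)$. Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:rho}
\px{\rho(v)-\tau}^2+\px{\rho(v+\omega)-\rho(v)}^2\le C\zeta .
\end{equation}
By (F2), $\omega$ lies in a uniformly random $\ell$-dimensional subspace $V$ that is independent of $\mathcal D$.

Fix $\vartheta\in(0,1]$. For a unit vector $u\in\R^M$, put
\[
g_v(u)=\frac{\langle\rho(v+\vartheta\sqrt d\,u)-\rho(v),u\rangle}{\vartheta\sqrt d}.
\]
This function is $4$-Lipschitz on the sphere. Its spherical mean $h(v)$ is $2/(\vartheta\sqrt d)$-Lipschitz in $v$. Let $\rho_\vartheta(v)$ be the mean of $\rho$ on the ball of radius $\vartheta\sqrt d$ around $v$. The divergence theorem gives $\operatorname{div}\rho_\vartheta=Mh$.

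\paragraph{The divergence is rarely small.}
The vector $v$ is the sum of a vector of norm at most $\sqrt d$ and an $\mathcal N(0,(\epsilon+\sigma^2)I_M)$ vector. So there is a constant $C_0$ with $\E(|v|^2-C_0d)_+\le C$. Let $\kappa=\min(1,\sigma^2\alpha/(4C_0))$ and assume $\vartheta\le\vartheta_0:=\min(1,\sigma\sqrt{\kappa\alpha}/4)$. Let $\varphi$ be $2-8h/\kappa$ clipped to $[0,1]$, and let $\psi(v)=\rho_\vartheta(v)-\kappa v$.

By (F1) and Gaussian integration by parts, $\sigma^2\E\operatorname{div}(\varphi\psi)=\E\langle N,\varphi\psi\rangle=\E\langle\tau,\varphi\psi\rangle$. Since $-\langle\tau,\psi\rangle\le|\psi-\tau|^2/4$,
\[
\sigma^2M\,\E[\varphi\,(\kappa-h)]\le\sigma^2\E\langle\nabla\varphi,\psi\rangle+\tfrac14\E\big[\varphi\,|\psi-\tau|^2\big].
\]
On the support of $\varphi$ we have $\kappa-h\ge3\kappa/4$. The gradient term is at most $C/\vartheta$. Moreover,
\[
|\psi-\tau|^2\le3\big(4\vartheta^2d+\kappa^2|v|^2+|\rho(v)-\tau|^2\big),\qquad(4\vartheta^2+\kappa^2C_0)\,d\le\sigma^2\kappa M/2 .
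\]
With \eqref{eq:rho}, this gives $\frac38\sigma^2\kappa M\,\E\varphi\le C(\zeta d+1/\vartheta)$. Hence
\[
\Pb\big(h(v)\le\kappa/8\big)\le C\Big(\zeta+\frac1{\vartheta d}\Big).
\]

\paragraph{A random subspace contains no flat direction.}
We follow V.~Milman's proof of Dvoretzky's theorem~\cite{ms}. The unit sphere of $V$ has a $\kappa/128$-net of at most $(1+256/\kappa)^\ell$ points, each uniform on the sphere given $\mathcal D$. By L\'evy's concentration inequality, each point satisfies $g_v\ge h(v)-\kappa/32$, except with probability $2e^{-c\kappa^2M}$. Choose $a$ so small that the union bound is at most $2e^{-c'd}$.

Outside an event of probability $C(\zeta+1/(\vartheta d))$, we then have $g_v\ge\kappa/16$ on the unit sphere of $V$. In that case, by monotonicity of $\rho$, the inequality $|\omega|\ge\vartheta\sqrt d$ implies $|\rho(v+\omega)-\rho(v)|\ge\kappa\vartheta\sqrt d/16$. Therefore
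\[
\Pb\big(|\omega|\ge\vartheta\sqrt d\big)\le\Pb\big(|\rho(v+\omega)-\rho(v)|\ge\kappa\vartheta\sqrt d/16\big)+C\Big(\zeta+\frac1{\vartheta d}\Big).
\]
Integrate against $2\vartheta\,d\vartheta$ on $(0,\vartheta_0]$ and use \eqref{eq:rho}. This gives $\E\min(|\omega|^2/d,\vartheta_0^2)\le C(\zeta+1/d)$. Since $|\omega|^2\le d$, it follows that $\px\omega^2\le C(\zeta+1/d)$, and (F3) concludes the proof. \qed

\section{Demonstrations of the other results}\label{sec:others}

\subsection{Demonstration of Corollaries~\ref{cor:maps} and~\ref{cor:clean}}
For real random variables, $\E(S-S')^2\ge(\E S-\E S')^2+(\mathrm{sd}\,S-\mathrm{sd}\,S')^2$. Summing over the pixels of an optimal coupling proves Corollary~\ref{cor:maps}.

For Corollary~\ref{cor:clean}, let $X=x+\sqrt\epsilon\,g$ with $g$ standard Gaussian. Since $AA^T=I_m$, the triple $(x,A,AX+N)$ has the law of $(x,A,y)$. Given the data, $(x,X)$ is then a coupling of $p(\cdot|A,y)$ and $\pi$, and $\E|x-X|^2=\epsilon d$. The triangle inequality concludes. \qed

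\subsection{Demonstration of Theorem~\ref{thm:conv}}
If $\eta>1$, take $Z=0$. Otherwise, run the construction of Section~\ref{sec:A} with the chain started from $\nu_\infty$. Its law does not change, so $\Delta=\eta$. Take $T\in[\eta^{-1/3},2\eta^{-1/3}]$, and let $X=X_T$, $X'=X_T+Z_n$ and $Z=Z_0$. The three terms are bounded by \eqref{eq:frozen}, \eqref{eq:flat} and \eqref{eq:info}, since $I(X;Z|H,y)\le\mathcal I(T)$.

Under the transport inequality, the law of $X$ given $(H,y,Z)$ is at mean squared $\W_2$ distance at most $2\varsigma\,I(X;Z|H,y)$ from $\pi$. We may thus replace $X$, at this cost, by a sample of $\pi$ that is independent of $Z$ given $(H,y)$. \qed

\subsection{Demonstration of Proposition~\ref{prop:fixed}}
Let $z$ be an extreme point of $\ker H\cap[-1,1]^d$. At least $\dim\ker H$ of its coordinates equal $\pm1$. Write $z=z_+-z_-$ with $z_\pm\in[0,1]^d$. Take the point masses at $z_+$ and $z_-$ as priors, and let $D$ be the projection on the segment $[z_-,z_+]$. For either prior, $D^\star$ is constant and $D-D^\star$ is bounded by one coordinate of the noise, so $e_D^2\le\epsilon/d$.

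Since $Hz=0$, the data have the same law under both priors, and the two posteriors are translates of each other by $z$. The squared $\W_2$ distances from any output law to these posteriors therefore sum to at least $|z|^2/2$. \qed

\subsection{Demonstration of Proposition~\ref{prop:lip}}
Let $\mathbf 1$ be the constant image and $\bar x=\langle x,\mathbf 1\rangle/d$. Take the point mass at $0$ as prior, $x_0=\mathbf 1$, and $D(x)=\min(1,\max(0,\Lambda\bar x))\,\mathbf 1$. This denoiser is $\Lambda$-Lipschitz, and $e_D^2\le\Lambda^2\epsilon/d$.

Let $u_j$ be the chain \eqref{eq:chain} with $D$ replaced by the constant $\mathbf 1$. Given the mask, its pixels are independent with bounded variances. Their means are nonnegative, and equal $1$ on the unobserved pixels. Since $1-\alpha>1/\Lambda$, with probability tending to one we have $\bar u_j\ge1/\Lambda$ for all $j\le k$. On this event $x_j=u_j$ for all $j\le k$. A posterior sample $X$ has marginal law $\mathcal N(0,\epsilon I_d)$, so $\bar X\to0$ in probability. Every coupling satisfies $|x_k-X|^2/d\ge(\bar x_k-\bar X)^2$, which proves the claim. \qed

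\end{document}
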